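# Second-Order Conditions for Optimal Control Problems with an $L^\infty$-term, beyond Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** A cost containing a function of the state at a free time $\tau\in[0,T]$ is maximized under a bound on the energy of the control. Court, Kunisch and Pfeiffer obtained second-order conditions for this problem assuming maximal parabolic regularity, $0<\tau<T$, and strict complementarity. We remove the three restrictions, for well-posed semilinear systems with $C^2$ data whose linear part generates a strongly continuous semigroup on a Hilbert space. At every stationary pair, the best constant of quadratic growth is expressed through a family of quadratic problems. Under transversality and a regularity condition on the state and the adjoint state, which is void in the case previously known, this constant is the larger of two numbers. The first comes from the second variation. The second accounts for oscillating controls observed at a shifted time. We compute it for wave equations with control in the whole domain and energy-type costs. Two examples show that the sufficient condition is false without it.

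## 1 Introduction

In some control problems, what matters is the largest value that a quantity takes along the trajectory. One may wish, for instance, to focus the energy of a wave in a given region without prescribing the moment of focusing. This leads to the problem

$$
\left\{\begin{array}{l}
\displaystyle\max_{\tau\in[0,T],\ u\in L^2(0,T;U)}\ J(u,\tau):=\int_0^T\ell(y,u)\,dt+\phi_1(y(\tau))+\phi_2(y(T)),\\[2mm]
\text{subject to: }\ \dot y=Ay+f(y,u),\quad y(0)=y_0,\quad G(u):=\displaystyle\int_0^T\|u\|_U^2\,dt-\gamma\le0 .
\end{array}\right.\tag{1}
$$

For $\phi_1\ge0$, the maximization over $\tau$ produces the $L^\infty$-norm of $\phi_1\circ y$.

Problem (1) was studied by Court, Kunisch and Pfeiffer [1]. Following an idea used in [5], they map the arcs $(0,\tau)$ and $(\tau,T)$ to fixed intervals and show that the transformed cost is of class $C^2$. They deduce that its second variation is nonpositive on the critical cone at a solution, and that uniform negativity gives quadratic growth [1, Propositions 4–6]. Three restrictions apply.

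- The linearized system must have maximal regularity. This forces the semigroup to be analytic [18], and so excludes wave, Schrödinger and transport equations.
- The times $\tau=0$ and $\tau=T$, at which the transformation degenerates, are left aside.
- So is an active constraint with zero multiplier.

The later second-order results with a free time that we know of concern parabolic equations [2, 3, 4] or finite-dimensional systems [11]; see [10] for the classical finite-dimensional theory. For systems without smoothing, first-order conditions with free times are given in [6, 7], and second-order conditions without free times in [8, 9].

Here the three restrictions are removed, under assumptions H0–H3 below. We work with the best constant $\mu$ in the growth estimate of [1]. The inequality $\mu\le0$ is necessary for local optimality, and $\mu<0$ means quadratic growth. Theorem 1 determines $\mu$ at every stationary pair. For *regular* pairs which satisfy the transversality condition, Theorem 2 gives

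$$\mu=\max\{\omega,\kappa\}.$$

The number $\omega$ is the supremum of the second variation on the unit sphere of the critical cone, with explicit additional terms if $\tau\in\{0,T\}$. The number $\kappa$ arises because the Hessian with respect to the control need not be norm-continuous in $\tau$. In the situation of [1], every stationary pair is regular and $\kappa\le\omega$, so the conditions of [1] are recovered. Outside that situation one can have $\omega<0<\kappa$. This happens for a linear string with quadratic costs, and for a heat equation at $\tau=0$.

As in [1], the energy bound is the only constraint. In the absence of smoothing, our assumptions require a bounded control operator.

The proof transforms the reference solution and leaves the competitors in their own time. Letting a transformation act only on the smooth object is familiar from orbital stability [14]. Arcs of zero length which carry a control go back to Dubovitskii and Milyutin [15]. The splitting of a sequence into its weak limit and a weakly null part is classical [12], and $\kappa<0$ is a version, with moving observation time, of the non-degeneracy condition in [13]. The use of time differences and coercivity in Proposition 3 is inspired by [16].

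Section 2 contains the framework and the transformation. The optimality conditions are proved in section 3, together with criteria for regularity and for $\kappa\le\omega$. Section 4 gives the computation of $\kappa$ for waves and the two examples.

**Notation.** We write $L^p(E)=L^p(0,T;E)$ and $\mathcal U=L^2(U)$. Scalar products and duality pairings are denoted by $\langle\cdot,\cdot\rangle$, and $Mx^2=\langle Mx,x\rangle$. The indices $y,u,v$ on $f$, $\ell$, Hamiltonians and Lagrangians denote partial derivatives. The symbols $D$ and $D^2$ never involve the adjoint state. A bar or a hat on a function means that it is evaluated along $(\bar y,\bar u,\bar p)$ or $(\hat y,\hat u,\hat p)$.

## 2 Formulation of the problem

### 2.1 Setting

Let $X$ and $U\ne\{0\}$ be real Hilbert spaces, and let $Y\subseteq X\subseteq Y'$ be a Gelfand triple with $Y$ reflexive. The choice $Y=X$ is allowed. Let $y_0\in X$ and $\gamma>0$, and let $A$ generate a strongly continuous semigroup on $X$.

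**H0** The domains $\operatorname{dom}A$ and $\operatorname{dom}A^*$ are dense subspaces of $Y$. For $z_0\in X$ and $\xi\in L^2(X)$, the mild solution of $\dot z=Az+\xi$, $z(0)=z_0$, satisfies
$$\|z\|_{C([0,T];X)}+\|z\|_{L^2(Y)}\le C\big(\|z_0\|_X+\|\xi\|_{L^2(Y')}\big).\tag{2}$$

Let $W$ be the space of those $z\in C([0,T];X)$ for which there is $\xi\in L^2(Y')$ with
$$\tfrac d{dt}\langle z,\varphi\rangle=\langle z,A^*\varphi\rangle+\langle\xi,\varphi\rangle\qquad\text{for all }\varphi\in\operatorname{dom}A^*.$$
We write $Pz=\xi$. For $\xi\in L^2(X)$, such weak solutions are exactly the mild ones [17]. By density, $z\mapsto(z(0),Pz)$ is a bijection from $W$ onto $X\times L^2(Y')$, and (2) holds on $W$. We set $\|z\|_W=\|z(0)\|_X+\|Pz\|_{L^2(Y')}$.

**H1** The mappings $f:Y\times U\to Y'$, $\ell:X\times U\to\mathbb R$ and $\phi_1,\phi_2:X\to\mathbb R$ are of class $C^2$. So are the Nemytskii operators $f:W\times\mathcal U\to L^2(Y')$ and $\ell:W\times\mathcal U\to L^1(0,T)$.

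**H2** For each $u\in\mathcal U$, the equation $Py=f(y,u)$, $y(0)=y_0$, has a unique solution $y^u\in W$.

**H3** For each $(y,u)\in W\times\mathcal U$, the mapping $z\mapsto(z(0),Pz-f_y(y,u)z)$ is a bijection from $W$ onto $X\times L^2(Y')$.

The derivatives of the Nemytskii operators act pointwise in time. By the implicit function theorem, $u\mapsto y^u\in W$ is of class $C^2$.

We need an extension of $A$. Fix $s_0$ above the growth bound and let $R=(s_0-A)^{-1}$. Since
$$R\xi=(I-e^{T(A-s_0)})^{-1}\int_0^Te^{t(A-s_0)}\xi\,dt,$$
estimate (2) gives $\|R\xi\|_X\le C\|\xi\|_{Y'}$. Applied to the constant function $R\xi$, whose source is $\xi-s_0R\xi$, it then gives $\|R\xi\|_Y\le C\|\xi\|_{Y'}$. Thus $R$ and $R^*$ extend to mutually adjoint operators in $\mathcal L(Y',Y)$. Both have dense range, so both are injective.

Set $Y_A=RY'$ and $Y_{A^*}=R^*Y'$, with the norms transported from $Y'$. Then $A=s_0-R^{-1}$ maps $Y_A$ to $Y'$, likewise for $A^*$, and
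$$\langle Ax,q\rangle=\langle A^*q,x\rangle\qquad(x\in Y_A,\ q\in Y_{A^*}).$$
In particular, a function $y\in C([0,T];X)\cap L^2(Y_A)$ belongs to $W$ if and only if $\dot y\in L^2(Y')$, and then $Py=\dot y-Ay$.

### 2.2 Comments on the functional framework

#### 2.2.1 Parabolic systems

In [1] the system is $\dot y=\tilde f(y,u)$. The assumptions there are H1–H3, with $W(0,T;Y)=L^2(Y)\cap H^1(0,T;Y')$ in place of $W$ and $\dot z$ in place of $Pz$. They imply ours.

Indeed, let $A_0=\tilde f_y(0,0)$. The equation $\dot z=A_0z+\xi$ is well posed in $W(0,T;Y)$. For $\xi=0$ it defines a strongly continuous semigroup on $X$, with generator $A$. The Laplace transform gives $Rx\in Y$ and $(s_0-A_0)Rx=x$ for $x\in X$, so $A$ is a restriction of $A_0$. Mild solutions with $\xi\in C^1([0,T];X)$ are therefore solutions in $W(0,T;Y)$, and (2) follows by density.

The bound on $R$ used only (2). Hence $R\in\mathcal L(Y',Y)$ is a right inverse of $s_0-A_0$. The latter operator is injective, because $A_0x=s_0x$ implies $e^{tA}x=e^{s_0t}x$. So $R$ and $R^*$ are isomorphisms from $Y'$ to $Y$. This gives H0,
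$$Y_A=Y_{A^*}=Y,\qquad W=W(0,T;Y),$$
and H1–H3 for $f=\tilde f-A_0$.

#### 2.2.2 Systems without smoothing

For $Y=X$, every generator satisfies H0, and $Y_A=\operatorname{dom}A$. Consider the structure

$$Y=X,\qquad f(y,u)=F(y)+B(y)u,\qquad \ell(y,u)=\ell_0(y)-\tfrac\alpha2\|u\|_U^2,\quad\alpha>0,\tag{S}$$

with $F:X\to X$, $B:X\to\mathcal L(U,X)$, $\ell_0$, $\phi_1$ and $\phi_2$ of class $C^2$. Then H1 holds because trajectories are compact in $X$, and H3 follows from Gronwall's lemma. Assumption H2 amounts to global existence.

This covers $w_{tt}-\Delta w+w^3=\mathbf 1_{\mathcal O_0}u$ in $H^1_0(\mathcal O)\times L^2(\mathcal O)$, for bounded $\mathcal O\subset\mathbb R^d$ with $d\le3$. It also covers bilinear Schrödinger equations with a bounded control potential.

### 2.3 Transformation of the reference solution

A feasible pair $(\bar u,\bar\tau)$ is called *stationary* if there is $\lambda\ge0$ such that $\lambda G(\bar u)=0$ and $L_u(\bar u,\bar\tau)=0$, where $L=J-\lambda G$. Every local solution in $\mathcal U\times[0,T]$ is stationary, since $DG(\bar u)\neq0$ when $G(\bar u)=0$.

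From now on H0–H3 are assumed and a stationary pair is fixed. We write $\bar y=y^{\bar u}$, $t_1=\bar\tau$, $t_2=T$, and
$$c_i=D\phi_i(\bar y(t_i)),\qquad M_i=D^2\phi_i(\bar y(t_i)),$$
$$H(y,u,p)=\ell(y,u)+\langle p,f(y,u)\rangle-\lambda\|u\|_U^2,\qquad \mathcal H=H+\langle p,Ay\rangle,\qquad \mathcal H_y=H_y+A^*p.$$
By H3, there is a unique adjoint pair $(\bar p,\bar p_0)\in L^2(Y)\times X$ with
$$\int_0^T\big(\bar H_yz-\langle\bar p,Pz\rangle\big)dt+\langle c_1,z(\bar\tau)\rangle+\langle c_2,z(T)\rangle=\langle\bar p_0,z(0)\rangle\qquad(z\in W).\tag{3}$$
Stationarity gives $\int_0^T\bar H_uv\,dt=0$ for all $v\in\mathcal U$.

Let $\pi_\tau:[0,2]\to[0,T]$ be the piecewise affine mapping of [1], which sends $0,1,2$ to $0,\tau,T$. With $\theta=\tau-\bar\tau$, we have $\dot\pi_\tau=\dot\pi_{\bar\tau}+\theta\varsigma$, where $\varsigma=1$ on $(0,1)$ and $\varsigma=-1$ on $(1,2)$. Wherever $\dot\pi_{\bar\tau}>0$, set
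$$(y^\circ,u^\circ,p^\circ)=(\bar y,\bar u,\bar p)\circ\pi_{\bar\tau}.$$
If $\bar\tau\in\{0,T\}$, one of the two intervals is collapsed. There we give $(y^\circ,u^\circ,p^\circ)$ the constant value $(y^\sharp,u^\sharp,p^\sharp)$, where $u^\sharp\in U$ is a fixed element and
$$y^\sharp=\bar y(\bar\tau),\qquad p^\sharp=\bar p_0\ \text{ if }\bar\tau=0,\qquad p^\sharp=c_2\ \text{ if }\bar\tau=T .$$

For $\tau\in(0,T)$ let $(\hat y,\hat u_\tau,\hat p)=(y^\circ,u^\circ,p^\circ)\circ\pi_\tau^{-1}$, and let $\hat u_{\bar\tau}=\bar u$. By continuity of dilations, $\hat u_\tau\to\bar u$ in $\mathcal U$ as $\tau\to\bar\tau$. Moreover,
$$G(\hat u_\tau)=G(\bar u)+r\theta,\qquad r:=\int_0^2\varsigma\|u^\circ\|_U^2\,ds .$$
The *growth constant* is
$$\mu=\limsup_{\substack{(u,\tau)\to(\bar u,\bar\tau)\\ G(u)\le0}}\ \frac{2\big(J(u,\tau)-J(\bar u,\bar\tau)\big)}{\|u-\hat u_\tau\|^2+|\tau-\bar\tau|^2},$$
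the pair $(\bar u,\bar\tau)$ itself being excluded. Local optimality implies $\mu\le0$. We speak of *quadratic growth* if $\mu<0$, and the pair is then a strict local solution. For $0<\bar\tau<T$, the denominator is equivalent to $\|u\circ\pi_\tau-\bar u\circ\pi_{\bar\tau}\|^2+|\tau-\bar\tau|^2$, so this is the growth property of [1].

**Definition.** The stationary pair is *regular* if $\bar y\in L^2(Y_A)$ and $\bar p\in L^2(Y_{A^*})$. When $\bar\tau\in\{0,T\}$, we also require $y^\sharp\in Y_A$, $p^\sharp\in Y_{A^*}$, and that $u^\sharp$ has been chosen with
$$H_u(y^\sharp,u^\sharp,p^\sharp)=0,\qquad f^\sharp:=Ay^\sharp+f(y^\sharp,u^\sharp)\in X,\qquad g^\sharp:=\mathcal H_y(y^\sharp,u^\sharp,p^\sharp)\in X.$$

Under the assumptions of [1], every stationary pair with $0<\bar\tau<T$ is regular.

## 3 First and second-order optimality conditions

Throughout the section, $\rho=(\|v\|^2+\theta^2)^{1/2}$.

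### 3.1 Linearization of the system

A source of size one on an interval of length $h$ has norm of order $\sqrt h$ in $L^2(Y')$. This is too large for the analysis at the endpoints. We therefore also use the weaker norm
$$\|z\|_*=\|z(0)\|_X+\inf\big\{\|\xi_1\|_{L^2(Y')}+\|\xi_2\|_{L^1(X)}:\ Pz=\xi_1+\xi_2,\ \xi_2\in L^2(X)\big\}.$$

For $s\in[0,T]$, let $\Sigma_s(y,u)\in W\times\mathcal U$ be the pair with initial value $y(s)$, source $(Py)(s+\cdot)$ and control $u(s+\cdot)$, the last two being extended by zero. On $[0,T-s]$ it equals $(y,u)(s+\cdot)$. The linear operators $\Sigma_s$ are uniformly bounded and strongly continuous in $s$.

**Lemma 1.**

(i) *For $c\in X$, the functions $\langle c,z(\cdot)\rangle$ with $\|z\|_W\le1$ are equicontinuous. Hence $z_k\rightharpoonup0$ in $W$ implies $z_k(s_k)\rightharpoonup0$ in $X$, for any $s_k\in[0,T]$.*

(ii) *One has $\|z\|_{C([0,T];X)}+\|z\|_{L^2(Y)}\le C\|z\|_*$. The first and second derivatives of the Nemytskii operators $f$ and $\ell$ remain bounded when the directions $(z,v)$ are measured by $\|z\|_*+\|v\|$. In the resulting operator norms, they depend continuously on $(y,u)\in W\times\mathcal U$.*

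(iii) *If $Pz-\bar f_yz=\xi_1+\xi_2$ with $\xi_2\in L^2(X)$, then*
$$\|z\|_*\le C\big(\|z(0)\|_X+\|\xi_1\|_{L^2(Y')}+\|\xi_2\|_{L^1(X)}\big).$$

*Proof.* (i) For $c\in\operatorname{dom}A^*$ these functions are bounded in $H^1(0,T)$. The general case follows by density.

(ii) If $Pz=\xi_1+\xi_2$, then
$$z=z_1+\int_0^T\zeta_s\,ds,\qquad \zeta_s(t)=\mathbf 1_{t>s}\,e^{(t-s)A}\xi_2(s),$$
where $z_1$ has the data $(z(0),\xi_1)$. By (2), $\|\zeta_s\|_{L^2(Y)}\le C\|\xi_2(s)\|_X$. The first estimate follows, and the integral converges in $Y$ for almost every $t$.

Insert such decompositions in $D^jf(y,u)$, $j=1,2$, and expand pointwise in time. In each integrand, let $s$ be the largest parameter that occurs, with $s=0$ if there is none. The integrand vanishes for $t<s$. For $t>s$ it is a translate of $D^jf(\Sigma_s(y,u))$, applied to directions of the form
$$\Sigma_s(z_1,v)\qquad\text{or}\qquad\big(e^{\cdot A}e^{(s-s')A}\xi_2(s'),0\big),\quad s'\le s.$$
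In $W\times\mathcal U$ these are bounded by $C(\|z_1\|_W+\|v\|)$ and $C\|\xi_2(s')\|_X$. By Minkowski's inequality, the new norm of $D^jf(y,u)$ is at most $C\sup_s\|D^jf(\Sigma_s(y,u))\|$.

The same bound holds for the difference of the derivatives at two points. Since $\{\Sigma_s(y,u)\}_s$ is compact, H1 gives boundedness and continuity. The argument for $\ell$ is identical.

(iii) Let $Pz_2=\xi_2$ and $z_2(0)=0$. Then $z-z_2$ solves the linearized equation with source $\xi_1+\bar f_yz_2$. Apply H3 and (ii). ∎

### 3.2 Expansion of the Lagrangian

For $v\in\mathcal U$, let $z^v\in W$ solve $Pz=\bar f_yz+\bar f_uv$, $z(0)=0$. Define
$$Q_\tau(v)=M_1z^v(\tau)^2+M_2z^v(T)^2+\int_0^TD^2\bar H(z^v,v)^2\,dt .$$
These forms are uniformly bounded, and only their first term depends on $\tau$. We also set
$$\Lambda(v,\tau)=L(\hat u_\tau+v,\tau)-L(\bar u,\bar\tau),\qquad a_\tau=\Lambda(0,\tau),\qquad d_\tau=\Lambda_v(0,\tau).$$

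**Lemma 2.** *As $\rho\to0$, the quantities $\Lambda$, $\Lambda_v$ and $\Lambda_{vv}-Q_\tau$ tend to zero in norm. In particular,*
$$\Lambda(v,\tau)=a_\tau+\langle d_\tau,v\rangle+\tfrac12Q_\tau(v)+o(\|v\|^2).\tag{4}$$

*Proof.* The mapping $u\mapsto L(u,\cdot)\in C([0,T])$ is of class $C^2$. So it suffices to consider $L$ and its derivatives at $(\bar u,\tau)$. By Lemma 1(i), the functional
$$j_\tau(z)=\langle D\phi_1(\bar y(\tau)),z(\tau)\rangle-\langle c_1,z(\bar\tau)\rangle$$
tends to zero in $W'$. We have $L_u(\bar u,\tau)v=j_\tau(z^v)$.

The second derivative $z''$ of the state in the direction $v$ solves $Pz''=\bar f_yz''+D^2\bar f(z^v,v)^2$, $z''(0)=0$. Testing (3) with $z''$ gives
$$L_{uu}(\bar u,\tau)v^2=Q_\tau(v)+j_\tau(z'')+\big(D^2\phi_1(\bar y(\tau))-M_1\big)z^v(\tau)^2.$$
The last two terms are $o(\|v\|^2)$. ∎

For a regular pair the expansion can be made explicit. Let $b_\tau=1/\tau$ on $(0,\tau)$ and $b_\tau=-1/(T-\tau)$ on $(\tau,T)$, and put $b=b_{\bar\tau}$. Given $(v,\theta)\in\mathcal U\times\mathbb R$, let $z\in W$ solve
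$$Pz=\bar f_yz+\bar f_uv+\theta\,b\,\dot{\bar y},\qquad z(0)=\begin{cases}\theta f^\sharp&\text{if }\bar\tau=0,\\0&\text{otherwise.}\end{cases}\tag{5}$$
Define
$$\Delta=\int_0^2\varsigma\,\mathcal H(y^\circ,u^\circ,p^\circ)\,ds,$$
$$\Omega_\tau(v,\theta)=M_1z(\tau)^2+M_2z(T)^2+\int_0^T\big(D^2\bar H(z,v)^2+2\theta\,b\,\bar{\mathcal H}_yz\big)dt+\mathcal E,$$
where
$$\mathcal E=\begin{cases}0&\text{if }0<\bar\tau<T,\\ \theta^2\langle g^\sharp,f^\sharp\rangle&\text{if }\bar\tau=0,\\ \theta\,\langle g^\sharp+M_2f^\sharp,\ \theta f^\sharp-2z(T)\rangle&\text{if }\bar\tau=T.\end{cases}$$
In this definition $\tau$ and $\theta$ are independent variables, and $\Omega_\tau(v,0)=Q_\tau(v)$. We write $\Omega=\Omega_{\bar\tau}$. In the situation of [1], $\Delta$ and $\Omega$ are the derivatives $L_\tau$ and $D^2L$ of [1, Propositions 1 and 2], written in the original time.

**Proposition 1.** *If the pair is regular and $\tau=\bar\tau+\theta\in[0,T]$, then*
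$$\Lambda(v,\tau)=\Delta\,\theta+\tfrac12\Omega_\tau(v,\theta)+o(\rho^2)\qquad\text{as }\rho\to0 .$$

*Proof.* By Lemma 2 we may assume $h:=|\theta|>0$. Let $E$ be the closed interval with ends $\bar\tau$ and $\tau$. Set $I=E$ if $\bar\tau\in\{0,T\}$, and $I=\emptyset$ otherwise. Then $\theta b_\tau=1$ on $I$, the function $b_\tau$ is uniformly bounded off $I$, and $b_\tau-b\to0$ uniformly off $E$.

Write $\hat u=\hat u_\tau$ and $u=\hat u+v$. By construction,
$$\dot{\hat y}=(1-\theta b_\tau)\big(A\hat y+f(\hat y,\hat u)\big),\quad \hat y(0)=y_0,\quad\hat y(\tau)=\bar y(\bar\tau),\quad\hat y(T)=\bar y(T).\tag{6}$$
By regularity, both $A\bar y$ and $\dot{\bar y}$ belong to $L^2(Y')$. Hence $\hat y\to\bar y$ in $W$. Likewise $\hat p\to\bar p$ in $L^2(Y_{A^*})$.

*Step 1: three exact identities.* Consider the extended Lagrangian
$$\mathbf L(y,u)=\int_0^T\big(H(y,u,\hat p)-\langle\hat p,Py\rangle\big)dt+\phi_1(y(\tau))+\phi_2(y(T))+\lambda\gamma .$$
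It satisfies $\mathbf L(y^u,u)=L(u,\tau)$. We claim that, for $\delta\in W$ with $\delta(0)=0$,
$$\mathbf L(\hat y,\hat u)=L(\bar u,\bar\tau)+\Delta\theta,\qquad \mathbf L_u(\hat y,\hat u)=0,\qquad \mathbf L_y(\hat y,\hat u)\delta=\theta\int_0^Tb_\tau\hat{\mathcal H}_y\delta\,dt.\tag{7}$$

Write $\mathcal H^\circ=\mathcal H(y^\circ,u^\circ,p^\circ)$. The integral in $\mathbf L(\hat y,\hat u)$ equals $\int_0^2(\dot\pi_\tau\mathcal H^\circ-\langle p^\circ,\dot y^\circ\rangle)ds$, which gives the first identity. The second follows from stationarity, by a change of variable off $I$, and from the choice of $u^\sharp$ on $I$.

For the third, by density we may assume $P\delta\in C^1([0,T];X)$. Then $\delta\in C^1([0,T];X)\cap C([0,T];\operatorname{dom}A)$. Let $\zeta=\delta\circ\pi_\tau$, and test (3) with the function $z'\in W$ such that $z'\circ\pi_{\bar\tau}=\zeta$ wherever $\dot\pi_{\bar\tau}>0$. We obtain
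$$\int_0^2\big(\dot\pi_{\bar\tau}\mathcal H^\circ_y\zeta-\langle p^\circ,\dot\zeta\rangle\big)ds+\langle c_1,\zeta(1)\rangle+\langle c_2,\zeta(2)\rangle=0 .$$
At the endpoints we have used that the collapsed interval contributes $-\langle\bar p_0,\zeta(1)\rangle$ if $\bar\tau=0$, and $\langle c_2,\zeta(1)-\zeta(2)\rangle$ if $\bar\tau=T$. The quantity $\mathbf L_y(\hat y,\hat u)\delta$ is the same expression with $\dot\pi_\tau$ in place of $\dot\pi_{\bar\tau}$. Subtracting proves (7).

*Step 2: expansion of the state.* Let $\delta=y^u-\hat y$, which tends to zero in $W$. By (6) and Lemma 1(ii),
$$P\delta-\bar f_y\delta=\bar f_uv+\theta\,b\,\dot{\bar y}+\mathbf 1_If^\sharp+\xi,\qquad\|\xi\|_{L^2(Y')}=o(\|\delta\|_*+\rho).$$
If $I=\emptyset$, set $\eta=0$. If $I=[t_0,t_0+h]$, set
$$\eta(t)=\mathbf 1_I(t)\,(t-\tau)\,e^{(t-t_0)A}f^\sharp .$$
Then $\eta\in W$ and $\eta(0)=-z(0)$, where $z$ solves (5). Moreover $\|\eta\|_*=O(h)$ and $\|P\eta-\mathbf 1_If^\sharp\|_{L^1(X)}=o(h)$. We also have
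$$\|\bar f_y\eta\|_{L^2(Y')}\le h\,\big\|f_y(\Sigma_{t_0}(\bar y,\bar u))\,e^{\cdot A}f^\sharp\big\|_{L^2(0,h;Y')}=o(h),$$
because the functions in the second norm stay in a compact subset of $L^2(Y')$. Lemma 1(iii) now gives $\|\delta-z-\eta\|_*=o(\|\delta\|_*+\rho)$. Since $\|z\|_W=O(\rho)$, it follows that
$$\|\delta\|_*=O(\rho),\qquad\|\delta-z-\eta\|_*=o(\rho).\tag{8}$$

*Step 3: estimates on $E$.* Uniformly in $z',z''\in W$ and $v'\in\mathcal U$,
$$\int_E|\bar{\mathcal H}_yz'|\,dt=o(\|z'\|_*),\qquad\int_E\big|D^2\bar H\big((z',0),(z'',v')\big)\big|\,dt=o\big(\|z'\|_*(\|z''\|_*+\|v'\|)\big).\tag{9}$$
For the terms containing $\bar p$, this follows from Lemma 1(ii) and $\|\bar p\|_{L^2(E;Y_{A^*})}\to0$. In the terms containing $\ell$, Lemma 1(ii) allows us to replace $\bar u$ by $(1-\mathbf 1_E)\bar u$. It then suffices to note that $D\ell(\bar y(t),0)$ and $D^2\ell(\bar y(t),0)$ are bounded forms on $X\times U$, uniformly in $t$.

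*Step 4: Taylor's formula.* Expand $\mathbf L$ at $(\hat y,\hat u)$. By (7), (8) and Lemma 1(ii),
$$\Lambda(v,\tau)=\Delta\theta+\theta\int_0^Tb_\tau\hat{\mathcal H}_y\delta\,dt+\frac12\Big(M_1\delta(\tau)^2+M_2\delta(T)^2+\int_0^TD^2\bar H(\delta,v)^2dt\Big)+o(\rho^2).$$
By (8), we may replace $\delta$ by $z+\eta$. By (9), $\eta$ can be dropped from the last integral, and the term linear in $\delta$ becomes
$$\theta\int_0^Tb\,\bar{\mathcal H}_yz\,dt+\int_I\langle g^\sharp,z+\eta\rangle\,dt+o(\rho^2).$$
If $I\ne\emptyset$, Lemma 1(i) shows that the integral over $I$ equals $h\langle g^\sharp,z(\bar\tau)-\frac\theta2f^\sharp\rangle+o(\rho^2)$.

Finally, $\eta(\tau)=0$. Also $\eta(T)=0$, except for $\bar\tau=T$, where $\eta(T)=-\theta f^\sharp+o(h)$. These contributions add up to $\frac12\mathcal E+o(\rho^2)$, which completes the proof. ∎

### 3.3 Optimality conditions

The additional quantity in the optimality conditions is
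$$\kappa=\sup\Big\{\limsup_{k\to\infty}Q_{\tau_k}(v_k):\ \tau_k\in[0,T],\ \tau_k\to\bar\tau,\ \|v_k\|=1,\ v_k\rightharpoonup0\Big\}.\tag{10}$$

#### 3.3.1 Case of an arbitrary stationary pair

The linearized constraint is
$$\Gamma_\tau(v)=G(\hat u_\tau)+2\langle\hat u_\tau,v\rangle=G(\hat u_\tau+v)-\|v\|^2.$$
Define
$$\mathcal T_\tau=\begin{cases}\mathcal U&\text{if }G(\bar u)<0,\\ \{\Gamma_\tau\le0\}&\text{if }G(\bar u)=0\text{ and }\lambda=0,\\ \{\Gamma_\tau=0\}&\text{if }\lambda>0.\end{cases}$$
In the last two cases $\|\hat u_\tau\|^2\to\gamma>0$. So the distance to $\mathcal T_\tau$ is at most a constant times the violation of the relation that defines it. For $\tau=\bar\tau+\theta\in[0,T]$ near $\bar\tau$, let
$$\mu_\tau=\sup\Big\{\frac{2a_\tau+2\langle d_\tau,v\rangle+Q_\tau(v)}{\|v\|^2+\theta^2}:\ v\in\mathcal T_\tau,\ (v,\theta)\ne0\Big\}.\tag{11}$$
For $\theta\neq0$, the divided differences $2a_\tau/\theta^2$ and $d_\tau/\theta$ take the place of derivatives with respect to $\tau$, which need not exist.

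**Theorem 1.** *Under H0–H3, every stationary pair, with $\bar\tau\in[0,T]$ and any choice of $u^\sharp$, satisfies*
$$\mu=\lim_{\varepsilon\downarrow0}\ \sup_{|\tau-\bar\tau|\le\varepsilon}\mu_\tau\ \ge\ \kappa .$$
*In particular, $\kappa\le0$ is necessary for local optimality, and $\kappa<0$ is necessary for quadratic growth.*

*Proof.* We first show that
$$\mu=\mu':=\limsup_{\rho\downarrow0,\ v\in\mathcal T_\tau}\ 2\Lambda(v,\tau)/\rho^2.\tag{12}$$
Taking $\theta=0$ and $v\perp\bar u$ shows that $\mu'>-\infty$. The identity is clear if $G(\bar u)<0$, so let $G(\bar u)=0$.

If $v\in\mathcal T_\tau$, then $G(\hat u_\tau+v)\le\|v\|^2$, with equality when $\lambda>0$. The projection $u$ of $\hat u_\tau+v$ on the ball $\{G\le0\}$ is therefore at distance $O(\|v\|^2)$, and $\lambda G(u)=0$. Since $\Lambda_v\to0$,
$$J(u,\tau)-J(\bar u,\bar\tau)=\Lambda(v,\tau)+o(\rho^2).$$
Thus $\mu\ge\mu'$.

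Conversely, assume $\mu'<\infty$ and let $u=\hat u_\tau+v$ be feasible. If $\lambda=0$, then $v\in\mathcal T_\tau$ and $J=L$, so $\mu\le\mu'$. If $\lambda>0$, let $g=-G(u)\ge0$, so that $g=O(\rho)$. Let $v'$ be the projection of $v$ on $\mathcal T_\tau$, and $\rho'^2=\|v'\|^2+\theta^2$. We have $\|v-v'\|\le C(g+\rho^2)$. Hence $\rho'=O(\rho)$, and both $\rho'^2-\rho^2$ and $\Lambda(v',\tau)-\Lambda(v,\tau)$ are $o(g+\rho^2)$. It follows that
$$J(u,\tau)-J(\bar u,\bar\tau)=\Lambda(v,\tau)-\lambda g\le\tfrac12\mu'\rho^2-\lambda g+o(g+\rho^2)\le\tfrac12\mu'\rho^2+o(\rho^2).$$
This proves (12).

Next, let $\tau_k=\bar\tau+\theta_k\to\bar\tau$ and $v_k\in\mathcal T_{\tau_k}$, with $\liminf\|v_k\|>0$. We claim that
$$\limsup_k\ Q_{\tau_k}(v_k)/\|v_k\|^2\le\mu.\tag{13}$$
Choose $\varepsilon_k\downarrow0$ with $|a_{\tau_k}|+\|d_{\tau_k}\|^2+\theta_k^2=o(\varepsilon_k^2)$, and let $s_k=\varepsilon_k/\|v_k\|$. If the constraint is active, then $\Gamma_{\tau_k}(s_kv_k)=s_k\Gamma_{\tau_k}(v_k)+O(\theta_k)$. So in all cases there is $v_k'\in\mathcal T_{\tau_k}$ with $v'_k=s_kv_k+o(\varepsilon_k)$. By (4), the quotient in (12) at $(v_k',\tau_k)$ equals $Q_{\tau_k}(v_k)/\|v_k\|^2+o(1)$. This gives (13).

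Let $\bar\mu$ be the limit in the statement. By (4) and (12), $\mu\le\bar\mu$. For the converse, take $(v_k,\tau_k)$ with $\tau_k\to\bar\tau$, along which the quotient in (11) tends to $\bar\mu$. If a subsequence of $v_k$ tends to zero, then (4) gives $\bar\mu\le\mu$. Otherwise the quotient is $Q_{\tau_k}(v_k)/\|v_k\|^2+o(1)$, and (13) applies.

Finally, a sequence as in (10) satisfies $\operatorname{dist}(v_k,\mathcal T_{\tau_k})\to0$. So (13) yields $\kappa\le\mu$. ∎

#### 3.3.2 Case of a regular pair

Let $\Theta$ be $[0,\infty)$, $\mathbb R$ or $(-\infty,0]$, according to whether $\bar\tau=0$, $0<\bar\tau<T$ or $\bar\tau=T$. The *transversality condition* is
$$\Delta\,\theta\le0\qquad\text{for all }\theta\in\Theta.\tag{14}$$
The critical cone $\mathcal C$ consists of the pairs $(v,\theta)\in\mathcal U\times\Theta$ such that $\Delta\theta=0$ and
$$2\langle\bar u,v\rangle+r\theta\le0\ \text{ if }G(\bar u)=0,\qquad\text{with equality if }\lambda>0 .\tag{15}$$
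We set $\omega=\sup\{\Omega(v,\theta):(v,\theta)\in\mathcal C,\ \|v\|^2+\theta^2=1\}$.

**Theorem 2.** *Assume H0–H3, and let $(\bar u,\bar\tau)$ be a regular stationary pair with $\bar\tau\in[0,T]$. If (14) fails, then $\mu=+\infty$. If (14) holds, then*
$$\mu=\max\{\omega,\kappa\}.$$
*Moreover:*

(i) *If the pair is locally optimal, then (14) holds, $\Omega\le0$ on $\mathcal C$, and $\kappa\le0$.*

(ii) *Quadratic growth holds if and only if (14) holds, $\Omega<0$ on $\mathcal C\setminus\{0\}$, and $\kappa<0$.*

*Proof.* Let $(v,\theta)\in\mathcal U\times\Theta$ be a unit vector satisfying (15). As $s\downarrow0$, the distance from $sv$ to $\mathcal T_{\bar\tau+s\theta}$ is $o(s)$, and $\Omega_{\bar\tau+s\theta}(v,\theta)\to\Omega(v,\theta)$. By (12) and Proposition 1,
$$\mu\ge\limsup_{s\downarrow0}\big(2\Delta\theta/s+\Omega(v,\theta)\big).$$
For every $\theta\in\Theta$ there is a $v$ satisfying (15). Hence $\mu=+\infty$ if (14) fails. In any case $\mu\ge\omega$, and $\mu\ge\kappa$ by Theorem 1.

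Assume now (14). Take a sequence which realizes (12), and write it as $\rho_k(v_k,\theta_k)$ with unit vectors $(v_k,\theta_k)$ and $\tau_k=\bar\tau+\rho_k\theta_k$. We may assume $(v_k,\theta_k)\rightharpoonup(v,\theta)$. By Proposition 1,
$$2\Delta\theta_k/\rho_k+\Omega_{\tau_k}(v_k,\theta_k)\to\mu>-\infty .$$
The first term is nonpositive and the second is bounded, so $\Delta\theta=0$. Since $\hat u_{\tau_k}\to\bar u$ strongly, the limit satisfies (15). Thus $(v,\theta)\in\mathcal C$.

Set $v_k'=v_k-v\rightharpoonup0$, and let $z$ solve (5) for $(v,\theta)$. Consider the mixed terms of $\Omega_{\tau_k}$ between $(v,\theta)$ and $(v_k',0)$. All but one are fixed bounded linear functionals of $v'_k$. The exception is $\langle M_1z(\tau_k),z^{v_k'}(\tau_k)\rangle$, which tends to zero by Lemma 1(i). Therefore
$$\Omega_{\tau_k}(v_k,\theta_k)=\Omega(v,\theta)+Q_{\tau_k}(v'_k)+o(1).$$
As $\|v_k'\|^2\to1-\|v\|^2-\theta^2$, we obtain
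$$\mu\le\Omega(v,\theta)+\kappa\,\big(1-\|v\|^2-\theta^2\big)\le\max\{\omega,\kappa\}.\tag{16}$$
This proves the formula, statement (i), and the necessity in (ii). Under the conditions of (ii), the middle term of (16) is negative, whether or not $(v,\theta)=0$. ∎

**Remark.** The results transfer to the cost $\mathcal J(u)=\max_\tau J(u,\tau)$. Let $\mathcal M$ be the set of maximizers of $\phi_1\circ\bar y$. If $\bar u$ is a local maximizer of $\mathcal J$ on $\{G\le0\}$, then $(\bar u,\bar\tau)$ is locally optimal for each $\bar\tau\in\mathcal M$. Conversely, if quadratic growth holds at all these pairs, then $\bar u$ is a strict local maximizer. Indeed, if $u_k\to\bar u$, the maximizers of $J(u_k,\cdot)$ accumulate only in $\mathcal M$.

#### 3.3.3 Cases in which the second variation suffices

Under (S), set $\alpha'=\alpha+2\lambda$. The adjoint state associated with a control $u$ and the time $\bar\tau$ solves
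$$p^u(t)=\sum_{i=1,2}\mathbf 1_{t<t_i}\,e^{(t_i-t)A^*}D\phi_i(y^u(t_i))+\int_t^Te^{(s-t)A^*}H_y(y^u,u,p^u)(s)\,ds,\tag{17}$$
and
$$L_u(u,\bar\tau)=\alpha'\big(\Psi(u)-u\big),\qquad\Psi(u):=B(y^u)^*p^u/\alpha' .$$
In particular, $\bar p$ and $\bar u=\Psi(\bar u)$ are bounded and piecewise continuous. If $\bar\tau=0$, then $\bar p_0=\bar p(0^+)+c_1$.

**Proposition 2.** *A regular pair satisfies $\kappa\le\omega$ in each of the following cases.*

(a) *The assumptions of [1] hold and $0<\bar\tau<T$.*

(b) *$M_1$ is compact, or $v\mapsto z^v$ is compact from $\mathcal U$ to $C([0,T];X)$.*

(c) *(S) holds, and $\|e^{hA^*}M_ie^{hA}-M_i\|\to0$ as $h\downarrow0$ for at least one $i\in\{1,2\}$. This includes $\phi_2=0$.*

*Proof.* Let $v_k$ and $\tau_k=\bar\tau+\theta_k$ be as in (10). It suffices to find $v_k'\rightharpoonup0$ with $\|v_k'\|\to1$ and
$$Q_{\tau_k}(v_k)=Q_{\bar\tau}(v'_k)+o(1).$$
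Indeed, $v_k'$ is then at distance $o(1)$ from $\bar u^\perp$, and $\bar u^\perp\times\{0\}\subset\mathcal C$.

(a) By [1, Corollary 1], the function defined by $\tilde L(u\circ\pi_\tau,\tau)=L(u,\tau)$ is of class $C^2$ on $L^2(0,2;U)\times(0,T)$. Define $v_k'$ by $v_k'\circ\pi_{\bar\tau}=v_k\circ\pi_{\tau_k}$. The claim follows from Lemma 2 and the norm convergence $\tilde L_{uu}(u^\circ,\tau_k)\to\tilde L_{uu}(u^\circ,\bar\tau)$.

(b) Take $v_k'=v_k$. Both terms containing $M_1$ tend to zero, by compactness and Lemma 1(i).

(c) For $\|v\|\le1$ we have $z^v(t+h)=e^{hA}z^v(t)+O(\sqrt h)$. Hence the functions $M_iz^v(\cdot)^2$ are equicontinuous. If $i=1$, take $v_k'=v_k$.

If $i=2$, extend $v_k$ periodically and take $v_k'=v_k(\cdot+\theta_k)$. Let $K_k=[0,T]\cap[-\theta_k,T-\theta_k]$, which contains $\bar\tau$. On $K_k$, the functions $z^{v_k'}$ and $z^{v_k}(\cdot+\theta_k)$ solve linear equations with the same control. Their initial values are $O(|\theta_k|^{1/2})$. Their coefficients are bounded and, by piecewise continuity, differ by $o(1)$ in $L^2(K_k)$ for the operator norm. So the two functions differ by $o(1)$, uniformly on $K_k$.

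The terms containing $M_1$ thus agree up to $o(1)$. So do those containing $M_2$, by equicontinuity. So do the integrals, because $\bar H_{yy}$ and $\bar H_{yu}$ are piecewise continuous, $H_{uu}=-\alpha'I$, and $\|v'_k\|=1$. ∎

By (a), Theorem 2 contains the optimality conditions of [1, Propositions 3–6], up to the choice of an equivalent norm.

#### 3.3.4 Regularity obtained from the data

**Proposition 3.** *Assume (S), H2, $y_0\in\operatorname{dom}A$, and that for each $x\in X$ and $i=1,2$,*
$$e^{hA^*}D\phi_i(e^{hA}x)=D\phi_i(x)+O(h)\qquad\text{as }h\downarrow0.\tag{18}$$
*Take $u^\sharp=B(y^\sharp)^*p^\sharp/\alpha'$. Then every stationary pair with $\kappa<0$ is regular. Consequently, the equivalence in Theorem 2(ii) holds for all stationary pairs.*

*Proof.* By Gronwall's lemma, on a neighborhood of $\bar u$ in $\mathcal U$ the mapping $u\mapsto(y^u,p^u,\Psi(u))$ is bounded in $L^\infty$ and Lipschitz from $L^1$ to $L^\infty$. Let $u_h=\bar u(\cdot+h)$, extended by zero, with state $y_h$ and adjoint state $p_h$.

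Since $\bar y(h)=y_0+O(h)$, we have $y_h=\bar y(\cdot+h)+O(h)$ on $[0,T-h]$. If $t_i>0$, then $y_h(t_i)=e^{hA}\bar y(t_i)+O(h)$, and (18) gives $e^{hA^*}D\phi_i(y_h(t_i))=c_i+O(h)$. Subtracting the equations (17) for $p_h(t)$ and $\bar p(t+h)$, and applying Gronwall's lemma, we find
$$\|p_h(t)-\bar p(t+h)\|_X\le C\big(h+\mathbf 1_{[\bar\tau-h,\bar\tau]}(t)\big),\qquad0<t<T-h.\tag{19}$$
Thus $w_h:=\Psi(u_h)$ satisfies $\|w_h-u_h\|_{L^1}=O(h)$. It follows that $w_h\to\bar u$ in $L^\infty$, and that
$$L_u(w_h,\bar\tau)=\alpha'\big(\Psi(w_h)-\Psi(u_h)\big)=O(h)\quad\text{in }L^\infty.$$

Suppose that $\|w_h-\bar u\|/h\to\infty$ along a sequence, and let $v_h=(w_h-\bar u)/\|w_h-\bar u\|$. For $\varphi\in C_c^1(0,T;U)$ we have $\langle w_h-\bar u,\varphi\rangle=O(h)$, so $v_h\rightharpoonup0$. On the other hand,
$$O(h)=L_u(w_h,\bar\tau)v_h=\|w_h-\bar u\|\,\big(Q_{\bar\tau}(v_h)+o(1)\big).$$
Hence $Q_{\bar\tau}(v_h)\to0$, which contradicts $\kappa<0$.

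Therefore $\|u_h-\bar u\|_{L^1}=O(h)$, and $y_h-\bar y$ and $p_h-\bar p$ are $O(h)$ uniformly. Together with (19), this shows that $\bar y$ is Lipschitz on $[0,T]$ and that $\bar p$ is Lipschitz on each open arc. The integral equations then give, at every $t$ in an open arc and for small $h$,
$$\|(e^{hA}-I)\bar y(t)\|_X+\|(e^{hA^*}-I)\bar p(t)\|_X\le Ch .$$
Since $X$ is reflexive, $\bar y(t)$ and $\bar p(t)$ are bounded in $\operatorname{dom}A$ and $\operatorname{dom}A^*$. Their one-sided limits lie in these domains, by weak closedness.

For $x\in\operatorname{dom}A$, (18) yields $(e^{hA^*}-I)D\phi_i(x)=O(h)$. So $c_1,c_2\in\operatorname{dom}A^*$, and at an endpoint $p^\sharp\in\operatorname{dom}A^*$. The pair is regular. The last assertion follows because quadratic growth implies $\kappa<0$, by Theorem 1. ∎

For the cubic wave equation of section 2.2.2, consider local energies
$$\phi_i(y)=\frac12\int_{\mathcal O}\chi_i\,(|\nabla w|^2+w_t^2)\,dx,$$
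with $\chi_i$ Lipschitz. Their derivative along the free flow is $-\int_{\mathcal O}w_t\,\nabla\chi_i\cdot\nabla w\,dx$, a bounded form on $X$. Hence $\|e^{hA^*}M_ie^{hA}-M_i\|=O(h)$, and Propositions 2(c) and 3 apply. For $y_0\in\operatorname{dom}A$, quadratic growth in this focusing problem thus holds exactly when the pair is regular, satisfies (14), and has $\omega<0$.

## 4 Illustrations

### 4.1 The value of $\kappa$ for wave equations

Let $\mathcal O\subset\mathbb R^d$ be bounded, $X=H^1_0(\mathcal O)\times L^2(\mathcal O)$ with the energy norm, and $U=L^2(\mathcal O)$. Consider
$$w_{tt}-\Delta w+\beta w^3=u,\qquad\ell=-\tfrac\alpha2\|u\|_U^2,$$
where $\beta\ge0$, and $d\le3$ if $\beta>0$. Suppose that, up to compact forms,
$$M_i(w,w_t)^2=\sigma_i\|\nabla w\|_{L^2}^2+\sigma_i'\|w_t\|_{L^2}^2$$
with real constants $\sigma_i,\sigma_i'$. Set $m_i=\max\{\sigma_i,\sigma_i'\}$.

**Proposition 4.** *At every stationary pair of this problem, $\kappa=\frac12N-\alpha-2\lambda$, where $N$ is the positive part of the largest eigenvalue of*
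$$\begin{pmatrix}m_1&0\\0&m_2\end{pmatrix}\mathsf G,\qquad\mathsf G=\begin{pmatrix}\bar\tau&\bar\tau\\\bar\tau&T\end{pmatrix}.$$

*Proof.* Let $v_k\rightharpoonup0$, and let $\zeta_k$ be the first component of $z^{v_k}$. By Lemma 1(i), the compact forms do not contribute to (10). If $\beta>0$, then $\zeta_k(t)^2\rightharpoonup0$ in $L^3(\mathcal O)$ for each $t$, with a uniform bound. The functions $\bar w^4$ and $\bar p_2\bar w$ are bounded in $L^{3/2}(\mathcal O)$, where $\bar p_2$ is the second component of $\bar p$. By dominated convergence, $\bar w^2\zeta_k\to0$ in $\mathcal U$ and $\iint\bar p_2\bar w\zeta_k^2\to0$. So we may assume $\beta=0$.

We use the following fact. If finitely many functions $\varphi_j\in L^2(0,T)$ have Gram matrix $\mathsf K$, then the supremum of $\sum_j n_j\langle\varphi_j,q\rangle^2$ over unit vectors $q$ is the positive part of the largest eigenvalue of $\operatorname{diag}(n_j)\mathsf K$. It depends continuously on $\mathsf K$. In particular,
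$$N=\sup_{\|q\|_{L^2(0,T)}=1}\ m_1\Big(\int_0^{\bar\tau}q\Big)^2+m_2\Big(\int_0^Tq\Big)^2.\tag{20}$$

Let $\psi_n$ be orthonormal Dirichlet eigenfunctions, with eigenvalues $\nu_n^2$. For $v=\sum_n v^{(n)}\psi_n$, put
$$Z_n(t)=\int_0^te^{i\nu_n(t-s)}v^{(n)}(s)\,ds.$$
Then, for $j=1,2$,
$$M_jz^v(t)^2=\sum_n\big(\sigma_j(\operatorname{Im}Z_n(t))^2+\sigma_j'(\operatorname{Re}Z_n(t))^2\big)\le m_j\sum_n|Z_n(t)|^2 .$$

Consider the restrictions of $\cos\nu_nt$ and $\sin\nu_nt$ to $(0,\tau)$ and to $(0,T)$. The Gram matrix of these four functions tends to $\frac12(\mathsf G\oplus\mathsf G)$ as $n\to\infty$ and $\tau\to\bar\tau$. Hence
$$m_1|Z_n(\tau)|^2+m_2|Z_n(T)|^2\le\big(\tfrac12N+o(1)\big)\|v^{(n)}\|^2.$$
Along a weakly null sequence each fixed $Z_n$ tends uniformly to zero. Since $N\ge0$, we get $\kappa\le\frac12N-\alpha-2\lambda$.

Conversely, take a unit vector $q\in L^2(0,T)$ and $v_n=\sqrt2\,q(t)\cos(\nu_nt+\vartheta_n)\psi_n$. Then $v_n\rightharpoonup0$. By the Riemann–Lebesgue lemma, $\|v_n\|\to1$ and
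$$Z_n(t)=\frac1{\sqrt2}\,e^{i(\nu_nt+\vartheta_n)}\int_0^tq+o(1)$$
uniformly in $t$. Choose $\vartheta_n$ so that $e^{i(\nu_nT+\vartheta_n)}$ lies on the coordinate axis carrying the weight $m_2$. Then choose $\tau_n\in[0,T]$, within $\pi/\nu_n$ of $\bar\tau$, so that $e^{i(\nu_n\tau_n+\vartheta_n)}$ lies on the axis carrying $m_1$. The lower bound follows from (20). ∎

### 4.2 A vibrating string

Take $\mathcal O=(0,\pi)$, $\beta=0$, $T=2\pi$, $\alpha=4$, $y_0=(0,\psi_1)$, and
$$\phi_1=\tfrac12\|w_x\|_{L^2}^2-\langle w,\psi_1\rangle_{L^2}^2,\qquad\phi_2=\tfrac12\|w_t-\psi_1\|_{L^2}^2 .$$
For $\bar u=0$ the state is $\bar w=\sin t\,\psi_1$, and $\phi_1(\bar y(t))=-\frac12\sin^2t$ is maximal at $\bar\tau=\pi$. We have $c_1=c_2=0$ and $\bar p=0$. So the pair is stationary and regular, the constraint is inactive, and $\Delta=0$.

The solution of (5) is $z(t)=z^v(t)+\theta\big(\int_0^tb\big)\dot{\bar y}(t)$. With $\nu_n=n$, this gives
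$$\Omega(v,\theta)=-\big(\operatorname{Im}Z_1(\pi)-\theta\big)^2+\sum_{n\ge2}\Big(\int_0^\pi v^{(n)}\sin nt\Big)^2+\sum_{n\ge1}\Big(\int_0^{2\pi}v^{(n)}\cos nt\Big)^2-4\|v\|^2 .$$
The functions $\mathbf 1_{(0,\pi)}\sin nt$ and $\cos nt$ are orthogonal in $L^2(0,2\pi)$, with squared norms $\pi/2$ and $\pi$. Therefore
$$\Omega(v,\theta)\le-\big(\operatorname{Im}Z_1(\pi)-\theta\big)^2-(4-\pi)\|v\|^2,$$
and $\omega<0$. The sufficient condition of [1] is thus satisfied, although the system lies outside the framework of [1].

On the other hand, Proposition 4 with $m_1=m_2=1$ gives
$$\kappa=\frac{\pi(3+\sqrt5)}4-4\approx0.11>0 .$$
The pair is not locally optimal. It is nevertheless a strict local solution of every spectral Galerkin truncation, by Theorem 2 and Proposition 2(b).

### 4.3 A heat equation with peak at the initial time

The number $\kappa$ is also needed within the framework of [1], once the endpoints are admitted. Let $X=L^2(0,\pi)$, $Y=H^1_0(0,\pi)$ with norm $\|y_x\|_X$, and $U=Y'$, so that $\|\psi_n\|_U=1/n$. Consider $\dot y=y_{xx}+u$ with $y_0=\psi_1$, and
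$$\ell=-\tfrac16\|u\|_U^2,\qquad\phi_1=\tfrac12\|y\|_X^2-\tfrac12\langle y,\psi_1\rangle,\qquad\phi_2=0 .$$
For $\bar u=0$, the function $\phi_1(\bar y(t))=\frac12e^{-t}(e^{-t}-1)$ has its only maximum at $\bar\tau=0$.

The pair is stationary and regular, with $\bar p=0$, $p^\sharp=\frac12\psi_1$ and $u^\sharp=\frac32\psi_1$. One finds $\Delta=-\frac18$. So (14) holds strictly, $\mathcal C=\mathcal U\times\{0\}$, and $\omega=-\frac13$.

Now take $\tau_n=1/n$ and
$$v_n(t)=\sqrt2\,n^2e^{-n^2(\tau_n-t)}\,\mathbf 1_{t<\tau_n}\,\psi_n.$$
Then $v_n\rightharpoonup0$, $\|v_n\|\to1$ and $\|z^{v_n}(\tau_n)\|_X^2\to\frac12$. Hence $\kappa\ge\frac12-\frac13>0$, and this pair is not locally optimal either.
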